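# Multi-Hop Scheduling of Divisible Traffic in Reconfigurable Datacenters Near Speedup Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kulkarni, Schmid and Schmidt showed that speedup $2+\varepsilon$ suffices to schedule opportunistic links competitively when every packet crosses at most one of them. This paper considers arbitrary hybrid topologies and routes of up to $h$ links. Packets are divisible, the objective is weighted fractional latency, and the speedup applies to transmission rates but not to propagation delays. We show that the optimal competitive ratio at speedup $2+\varepsilon$ is $h^{\tilde\Theta(1/\sqrt\varepsilon)}$ for small $\varepsilon$ and large $h$, where the tilde hides a factor of $\log^{3/2}(1/\varepsilon)$. The algorithm is deterministic, and the lower bound holds against randomized algorithms. At speedup exactly $2$ the ratio is superpolynomial in $h$. At any speedup $s<2$ it is unbounded, already for a hop count that depends only on $s$.

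## I. Introduction

A reconfigurable datacenter connects its racks by optical links that can be rearranged as the demand changes. At any moment, the active links form a matching between transmitters and receivers. Motivated by the ProjecToR architecture [2], Kulkarni, Schmid and Schmidt [1] studied how to choose these matchings online when a packet has several transmitter–receiver pairs available. They proved that greedy dispatching combined with stable matchings is $O(1/\varepsilon)$-competitive for weighted latency at speedup $2+\varepsilon$. They asked whether such bicriteria guarantees are optimal, and what randomization can achieve.

In their model, a packet uses either one reconfigurable link or one fixed link of unlimited capacity. Many designs, however, relay traffic through intermediate racks [3], [4], and fixed links can be congested too. The scheduler must then choose routes and matchings jointly, and a delay at one hop changes the conflicts at all later hops.

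This paper asks how much speedup this general problem needs, and what competitive ratio that speedup gives.

### A. Our Contribution

Let $\mathcal R(s,h)$ be the best competitive ratio at speedup $s$, over all networks with routes of at most $h$ links. Packets are divisible, reconfiguration is instantaneous, and propagation delays are not sped up (Section II). The following bounds hold for both the deterministic and the randomized ratio.

| Speedup | Optimal competitive ratio |
|---|---|
| $s<2$ | $\mathcal R(s,h)=\infty$ for all $h\ge h_0(s)$ |
| $s=2$ | $\mathcal R(2,h)\ge h^{\omega(1)}$ |
| $s=2+\varepsilon$, $\varepsilon\le 1/400$ | $\mathcal R(s,h)\ge h^{1/(200\sqrt\varepsilon)}$ for all $h\ge h_0(\varepsilon)$ |
| $s=2+\varepsilon$, $\varepsilon\le 1/2$ | $\mathcal R(s,h)\le (h/\varepsilon)^{O(\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon))}$ for all $h$ |

Thus the speedup of [1] gives a constant ratio for every fixed number of hops, independently of the network size, the weights and the delays. No speedup below $2$ has this property, even with randomization. As the speedup decreases to $2$, the exponent of $h$ diverges like the inverse square root of the excess, up to the logarithmic factor.

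The lower bounds hold even if packets may use every path from their source to their destination. They use very large networks whose links have different transmission times and delays, some of them zero. The algorithm is centralized, and we make no claim about its running time.

### B. Overview of the Algorithm and Techniques: Lanes and Debts

A dispatcher first gives each chunk of data a route and a time scale, treating every port as a separate machine. The chunk is then sent gradually: a fraction $\mu$ at its own time scale, a fraction $\mu$ of the rest at the next larger scale, and so on. During the time allotted to one hop, the traffic of equal or smaller scale then loads each port by at most $1+O(\mu)$. The usual stable-matching argument would serve it with speed $2+O(\mu)$, giving an exponent of about $1/\varepsilon$.

The main step is to reduce the cost of this overload from $\mu$ to about $\mu^2$. We divide each port into *lanes*, where lane $j$ may be saturated for a fraction $\frac12+j\ell$ of the time and $\ell=\Theta(\mu)$. Data normally uses lane $j$ at the transmitter and lane $-j$ at the receiver. The first-order terms in the total capacity cancel, so this asymmetry costs only $O(\ell^2)$. It gives an overloaded port a way out: moving data down one lane creates enough slack to send it. Such moves disturb the balance between the lanes. We record them as *debts* and repay them at larger time scales, and an entropy potential keeps the debts small over arbitrarily many scales.

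For the lower bound, we first force the algorithm to run late. We then use random walks to construct traffic that an optimal schedule serves at speed $1$, but that leaves a late algorithm of speed $2+\varepsilon$ only $O(\sqrt\varepsilon)$ capacity on certain links. A long flow can be confronted with such links at $\Omega(1/\sqrt\varepsilon)$ time scales.

### C. Organization

Section II defines the model. Section III presents the algorithm, and Section IV proves its guarantee. The lower bounds are in Section V. Sections VI and VII discuss earlier work and open questions.

## II. Model

The network is a directed multigraph. Each link $e$ has a transmitter at its tail, a receiver at its head, a transmission time $d(e)\ge0$ and a propagation delay $\delta(e)\ge 0$. Transmitters and receivers are called *ports*. Reconfigurable links may share ports, while a fixed link has two ports of its own.

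Sending an amount $x$ of data over $e$ causes $x\,d(e)$ units of *work* at both ports, and the data reaches the head $\delta(e)$ time units later. At speed $s$, each port performs at most $s|I|$ work in every time interval $I$. By the Birkhoff–von Neumann theorem, rates obeying these constraints can be realized by time-sharing matchings.

A packet $p$ has unit size, a release time $a_p$, a weight $w_p>0$ and a nonempty set of admissible routes, all revealed at time $a_p$. A route is a simple path from the packet's source to its destination, with at most $h$ links and total delay at least $1$.

Packets are divisible. Each *particle* $\omega\in[0,1]$ of a packet follows one admissible route and may wait at any node. If it arrives at time $a_p+F_p(\omega)$, the cost of the schedule is
$$\sum_p w_p\int_0^1F_p(\omega)\,d\omega .$$
We compare an online algorithm ALG of speed $s$ with the offline optimum OPT of speed $1$. The case $h=1$ is the continuous-time version of the linear program used in [1].

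## III. Online Scheduling Algorithm

Fix $\varepsilon\in(0,1/2]$ and let $\mu=c_0\sqrt{\varepsilon/\ln(1/\varepsilon)}$ for a small absolute constant $c_0$. Put
$$\eta=\mu^2,\quad \ell=48\mu,\quad \beta=40\mu,\quad H=2+\ln(1+2/\eta),\quad \theta=2\beta H,$$
$$J=\lceil\log_2(1/\eta)\rceil,\quad N=\lceil 6/\eta\rceil,\quad \Lambda=6hN,\quad \gamma=\lceil \ln(1/\eta)/\mu\rceil,\quad q=\lceil\log_2 (2h)\rceil .$$
For small $c_0$ we have $\mu\le 1/128$, $\theta\le1/4$ and $(J+1)\ell\le 1/4$.

### A. Dispatcher

An arriving packet is cut into equal *chunks*, each causing work at most $1$ on every link of every admissible route. The chunks share the packet's weight equally and are dispatched one at a time.

An *option* for a chunk of weight $w$ consists of a route and a budget $L$, which is a power of two no smaller than the route's delay. At each port where the chunk would cause work $d>0$, the option creates a virtual job of size $d$ and density $wL^{1-q}/d$.

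Let $V_{u,\lambda}(t)$ be the backlog of a server of speed $1+\eta$ that receives the virtual jobs of port $u$ with density at least $\lambda$. Define
$$\Psi(t)=\frac1{q+1}\sum_u\int_0^\infty V_{u,\lambda}(t)^{q+1}\,d\lambda .$$
The dispatcher chooses the option that minimizes $wL$ plus the increase in $\Psi$.

Separately, each port simulates its virtual jobs on a machine of speed $1+2\eta$, highest density first. Let $F_c$ be the maximum of the budget of chunk $c$ and the flow times of its virtual jobs. The chunk becomes *ready* $F_c$ time units after its release. This moment can be recognized online.

### B. Pools and Frames

For each *level* $z\ge1$, time is divided into half-open aligned *windows* of length $\Lambda^z$. Each window consists of $6h$ *frames* of length $N\Lambda^{z-1}$. A frame of level $z+1$ therefore consists of $N$ windows of level $z$. We write $I^-$ for the window preceding $I$.

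When chunk $c$ becomes ready, it enters the *pool* of the least level $z_c\ge1$ with $F_c\le\Lambda^{z_c-1}$. At the start of a level-$z$ window $I$, consider the data that entered pool $z$ during $I^-$. A fraction $\mu$ of each chunk's share is *launched* in $I$. The rest enters pool $z+1$ immediately.

Each launched share is cut into $3h$ equal slices. Number slices, links of the route and frames of $I$ from zero. Slice $i$ makes a first attempt at link $m$ in frame $i+3m$, and a second attempt in the next frame if necessary. The frame after that covers the propagation delay, which is at most $F_c\le \Lambda^{z-1}$. All these frames lie in $I$.

After $\gamma$ launches, a fraction $(1-\mu)^\gamma\le\eta$ of a chunk remains. At level $z_c+\gamma$ this remainder is sent in full, by the same timetable, through the *spare lanes* defined below. A dummy copy replaces it in the pools and is treated like real data from then on. The word "launched" always includes dummy data and excludes data sent through spare lanes.

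Fix a port. For a level-$z$ frame or window $X$, define $r(X)$ so that $r(X)|X|$ is the work, at this port, of the data entering pool $z$ during $X$. The work launched in window $I$ is
$$W(I)=\mu\, r(I^-)\,|I| .$$
A route uses the port at most once. Hence the first attempts in a frame $X$ of $I$ have total work at most
$$W(I)/(3h)=2\mu\, r(I^-)\,|X|. \tag{1}$$

### C. Scheduler

For $|j|\le J$, let $\pi_j$ be proportional to $2^{-|j|}$ with $\sum_j\pi_j=1$. For other $j$, let $\pi_j=0$. Put
$$\tilde\pi_j=(1-\theta)\pi_j+\theta\pi_{j+1}\quad(|j|\le J),\qquad \tilde\pi_{-J-1}=\pi_{-J}.$$
For $-J-1\le j\le J$, these numbers satisfy
$$(1-\theta)\pi_j+\theta\pi_{j+1}\le\tilde\pi_j,\qquad \pi_j+\pi_{j+1}\le4\tilde\pi_j. \tag{2}$$
For each such $j$, every port has a *lane* of capacity
$$\kappa_j=(1+6\eta)\,\tilde\pi_j/y_j,\qquad\text{where } y_j=\tfrac12+j\ell\in[\tfrac14,\tfrac34].$$
It also has a spare lane of capacity $13\eta$.

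The transmission of a launched slice over a link is cut into *parts*. Part $j$ carries a fraction $\pi_j$ of the slice. Its *home lane* is $j$ at the transmitter and $-j$ at the receiver. By symmetry, a fraction $\pi_j$ of the work has home lane $j$ at either port. A port may *demote* data, which means serving it one lane below its home lane. We subdivide parts as needed so that each uses one lane at each port.

At every instant, the scheduler scans the unfinished parts of the current frames in order of increasing level. It gives each part the largest rate that its two lanes still allow. Parts with no work are sent at once. The allocation is stable: every unfinished part of level $z$ has a lane that is saturated by parts of level at most $z$.

A port is *crowded* in a frame $X$ of window $I$ if
$$16\mu\, r(I^-)>\eta+r(X)/2. \tag{3}$$
This is known at the end of $X$. If a part is unfinished after its first attempt, its remainder is demoted at one of its crowded ports for the second attempt. We call this a *forced* demotion.

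### D. Debts

Each port aims to demote a fraction $\theta$ of its work. Fix a port and a home lane $j$. Let $O(I)$ be the work of that home lane which is forcibly demoted by the port among the data launched in $I$. Define
$$B^{\rm out}(I)=(1-2\mu)B^{\rm in}(I^-)+O(I).$$
Here, for a level-$z$ frame or window $X$, the debt $B^{\rm in}(X)$ is the sum of $B^{\rm out}$ over the level-$(z-1)$ windows inside $X$. At level $1$ it is zero.

At the start of $I$, the port *voluntarily* demotes the same fraction of every part with home lane $j$, for a total work of
$$\theta\pi_jW(I)-2\mu B^{\rm in}(I^-). \tag{4}$$
The total demoted work $T_j(I)$ therefore satisfies
$$T_j(I)-\theta\pi_jW(I)=B^{\rm out}(I)-B^{\rm in}(I^-). \tag{5}$$
The analysis shows that (4) is nonnegative, that an unfinished part has a crowded port, and that second attempts succeed.

## IV. Competitive Analysis

We first compare the ready times with OPT. We then bound the speed and prove that the timetable is met.

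### A. Cost of the Dispatcher

**Lemma 1.** $\sum_c w_cF_c=O(q^2/\eta^3)\cdot \mathrm{OPT}$.

*Proof.* Let $\Phi=\sum_u\iint V_{u,\lambda}(t)^q\,d\lambda\,dt$. Between arrivals, $\Psi$ decreases at rate $(1+\eta)\sum_u\int V_{u,\lambda}^q\,d\lambda$. Its increases thus sum to $(1+\eta)\Phi$.

Fix a chunk of weight $w$, and a particle of the same packet in OPT. Suppose that the particle has latency $F\ge1$ and uses port $u$ at time $t_u$. Consider the option with this particle's route and a budget $L\in[KF,2KF)$, where $K=30q/\eta$. Let $d_u\le 1$ and $\lambda_u$ be the sizes and densities of its jobs.

The current backlogs are at most $V_{u,\lambda}(t_u)+2F$. The option therefore increases $\Psi$ by at most
$$\sum_u d_u\int_0^{\lambda_u}\big(V_{u,\lambda}(t_u)+3F\big)^q\,d\lambda .$$
Distinguishing whether $3F\le \eta V/(4q)$ gives
$$(V+3F)^q\le(1+\eta/2)V^q+(15qF/\eta)^q\le (1+\eta/2)V^q+(L/2)^q .$$
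There are at most $2h\le2^q$ ports, and $d_u\lambda_u=wL^{1-q}$. So the value of this option, and hence of the chosen one, is at most
$$2wL+(1+\eta/2)\sum_u d_u\int_0^\infty V_{u,\lambda}(t_u)^q\,d\lambda .$$
Average over the particle and sum over chunks. Since OPT performs at most one unit of work per unit time at each port, the last terms sum to at most $(1+\eta/2)\Phi$. Writing $L_c$ for the chosen budgets, we get
$$\sum_c w_cL_c+\tfrac\eta2\Phi\le4K\cdot\mathrm{OPT}. \tag{6}$$

Now consider the simulated machine of port $u$, and a busy period $[t_0,t_0+b]$ of its jobs with density at least $\lambda$. Throughout this period, $V_{u,\lambda}(t)\ge\eta(t-t_0)$. The jobs of the period have total size at most $2b$, and each has flow time $G\le b$. Hence
$$\sum d\,(\eta G)^q\le 2(q+1)\int_{t_0}^{t_0+b}V_{u,\lambda}(t)^q\,dt,$$
where the sum is over those jobs. Summing over busy periods and ports and integrating over $\lambda$ yields
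$$\sum_c\ \sum_{\text{jobs of }c}w_cL_c\,(\eta G/L_c)^q\le2(q+1)\Phi .$$
As $x\le1+x^q$, it follows that $\eta\sum_c w_cF_c\le\sum_c w_cL_c+2(q+1)\Phi$. Now apply (6). ∎

### B. Speed and Volume

**Lemma 2.** The lanes of a port have total capacity at most $2+\varepsilon$.

*Proof.* Pairing $j$ with $-j$ and using $\sum_j\pi_jj^2=O(1)$,
$$\sum_j\frac{\pi_j}{y_j}=\sum_j\frac{2\pi_j}{1-4j^2\ell^2}=2+O(\ell^2).$$
Since $1/y_{j-1}-1/y_j\le16\ell$ and $\pi_{-J}\le\eta$, replacing $\pi$ by $\tilde\pi$ adds at most $16\theta\ell+4\eta$. The total capacity is therefore
$$2+O(\ell^2+\theta\ell+\eta)=2+O(\mu^2\log(1/\mu)),$$
which is at most $2+\varepsilon$ for small $c_0$. ∎

**Lemma 3.** Fix a port and a level-$z$ frame $X$. Let $W_X$ be the work launched in windows of levels below $z$ inside $X$. Then
$$W_X+r(X)|X|\le(1+3\eta)|X|.$$
In particular, $r\le2$. Moreover, all transmissions in spare lanes succeed at the first attempt.

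*Proof.* Consider the chunks with $z_c\le z$ that become ready in an interval of length $y$. Their virtual jobs run within an interval of length $y+\Lambda^{z-1}$. Their work at the port is thus at most
$$(1+2\eta)(y+\Lambda^{z-1}). \tag{7}$$
The data counted in the lemma consists of disjoint shares of chunks with $z_c\le z$. Data stays at most $\Lambda^{z'}$ in pool $z'$, so these chunks became ready during $X$ or at most $2\Lambda^{z-1}$ earlier. By (7), their work is at most $(1+2\eta)(1+3/N)|X|\le(1+3\eta)|X|$.

For the spare lanes, use induction on $z$. By the same count, lower levels place at most $2\eta|X|$ work in $X$. By (7), level $z$ sends at most $2\eta\Lambda^z$ work per window, and hence at most $4\eta|X|$ per frame. These levels therefore saturate a spare lane for less than half of $X$. An unfinished part would need one of its two lanes to be saturated throughout $X$, which is impossible. ∎

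### C. Bounding the Debts

For $r\in[0,2]$, define
$$\varphi(r)=\beta\big(Hr-(r+\eta)\ln(1+r/\eta)\big).$$
This function is concave, with $\varphi(0)=0$ and $\beta\le\varphi'\le\beta H$. Thus $\beta r\le\varphi(r)\le\theta r/2$. We prove that every port, home lane $j$ and frame $X$ satisfy
$$B^{\rm in}(X)\le\pi_j\,\varphi(r(X))\,|X|. \tag{8}$$
This holds at level $1$. The next two lemmas form the induction step.

**Lemma 4.** Suppose that (8) holds up to level $z$, and that all lower levels meet their timetables. Then the rules of level $z$ are well defined, and level $z$ meets its timetable.

*Proof.* By (8), every window $I$ of level at most $z$ has $B^{\rm in}(I)\le\theta\pi_jr(I)|I|/2$. So (4) is nonnegative.

Fix a port and a level-$z$ frame $X$ in a window $I$. Let $T_{j,X}$ be the work with home lane $j$ that lower levels demote inside $X$. Sum (5) over all lower-level windows in $X$. The sum telescopes to $B^{\rm in}(X)$, except for a difference of two boundary terms at each level $z'<z$. Both terms lie in $[0,\theta\pi_j\Lambda^{z'}]$. Hence
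$$\big|T_{j,X}-\theta\pi_jW_X-B^{\rm in}(X)\big|\le2\theta\pi_j\Lambda^{z-1}\le\eta\pi_j|X|/12 .$$

Lower levels place work $\pi_jW_X-T_{j,X}+T_{j+1,X}$ in lane $j$. The debt of lane $j$ is nonnegative, and the debt of lane $j+1$ is at most $\theta\pi_{j+1}r(X)|X|/2$. By (2) and Lemma 3, this work is at most
$$\tilde\pi_j\big(W_X+\eta|X|/3+r(X)|X|/2\big)\le\tilde\pi_j\big(1+4\eta-r(X)/2\big)|X| .$$
By (1) and (2), the first and second attempts of level $z$ add at most $16\mu\, r(I^-)\tilde\pi_j|X|$. So the fraction of $X$ in which levels up to $z$ saturate lane $j$ is at most
$$y_j\cdot\frac{1+4\eta-r(X)/2+16\mu\, r(I^-)}{1+6\eta}.$$
If the port is not crowded, this is less than $y_j$. In any case it is less than $y_j(1+32\mu)\le y_j+\ell/2$.

A part can remain unfinished only if the fractions of its two lanes sum to at least $1$. Since $y_j+y_{-j}=1$, a part in its home lanes finishes unless one of its ports is crowded. For a part demoted at either port, the two $y$-values sum to at most $1-\ell$, so it always finishes. ∎

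**Lemma 5.** Under the same assumptions, (8) holds at level $z+1$.

*Proof.* Let the level-$(z+1)$ frame $X'$ consist of the level-$z$ windows $I_1,\dots,I_N$, and let $I_0=I_1^-$. Write $r_i=r(I_i)$, and let $\bar r$ be the mean of $r_0,\dots,r_{N-1}$. Then $r(X')\ge(1-\mu)\bar r$. Define the convex function
$$\Delta(r)=\big(\sqrt{r+\eta}-\sqrt{\bar r+\eta}\big)^2 .$$
Let $\bar\Delta$ and $\bar\varphi$ be the means of $\Delta(r(X))$ and $\varphi(r(X))$ over the frames $X$ of $I_0,\dots,I_{N-1}$. The inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, with $a=r(X)+\eta$ and $b=\bar r+\eta$, gives
$$\bar\varphi\le\varphi(\bar r)-\beta\bar\Delta. \tag{9}$$

We charge the forced demotions to this gap. Suppose that the port is crowded in a frame $X$ of $I_i$. By (3), $r(X)+\eta\le32\mu r_{i-1}\le r_{i-1}/4$, and so
$$r_{i-1}\le4\big(\sqrt{r_{i-1}+\eta}-\sqrt{r(X)+\eta}\big)^2\le8\Delta(r_{i-1})+8\Delta(r(X)).$$
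By (1), this frame contributes at most $2\mu r_{i-1}\pi_j|X|$ to $O(I_i)$. Using the convexity of $\Delta$, we obtain
$$\sum_{i=1}^{N-1}O(I_i)\le32\mu\bar\Delta\,\pi_j|X'| .$$

The frames of $I_N$ do not enter $\bar\Delta$, so we treat them separately. If $O(I_N)>0$, then $\eta\le r_{N-1}/4$. Together with $r_{N-1}+\eta\le2(\bar r+\eta)+2\Delta(r_{N-1})$, this gives $r_{N-1}\le3\bar r+3\Delta(r_{N-1})$. As $\Delta(r_{N-1})\le N\bar\Delta$,
$$O(I_N)\le\big(6\mu\bar r/N+6\mu\bar\Delta\big)\pi_j|X'| .$$

Combining these bounds with (8) and (9),
$$\frac{B^{\rm in}(X')}{\pi_j|X'|}\le(1-2\mu)\big(\varphi(\bar r)-\beta\bar\Delta\big)+38\mu\bar\Delta+\frac{6\mu\bar r}{N}\le(1-\mu)\varphi(\bar r).$$
The last step uses $(1-2\mu)\beta\ge38\mu$ and $6\bar r/N\le\beta\bar r\le\varphi(\bar r)$. Finally, concavity and monotonicity give $(1-\mu)\varphi(\bar r)\le\varphi((1-\mu)\bar r)\le\varphi(r(X'))$. ∎

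All timetables are therefore met, and chunk $c$ is delivered within $3\Lambda^{z_c+\gamma}\le3\Lambda^{\gamma+2}F_c$ of becoming ready. With Lemmas 1 and 2, this proves the upper bound.

**Theorem 1.** In the model of Section II, for every $\varepsilon\in(0,1/2]$ and $h\ge1$, ALG is a deterministic online algorithm of speed $2+\varepsilon$ with competitive ratio
$$O\big(\Lambda^{\gamma+2}q^2/\eta^3\big)=(h/\varepsilon)^{O(\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon))}.$$

## V. Lower Bounds

The parameters of this section are independent of those in Sections III and IV.

### A. Forcing the Algorithm to Be Late

A *plan* is a finite set of packets. Each has an integer *appointment* $t$, a *scale* $\tau\ge1$, and a sequence of links with $d=1$ and $\delta=0$, called its *core*. We require that:

- packets with the same appointment use disjoint ports;
- the links form disjoint simple bipartite graphs, each directed from one side to the other;
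- every core visits these graphs in a common order, using at most one link of each.

A speed-$1$ schedule can send every packet through its whole core during $[t,t+1)$.

A *$(C,\xi)$-late schedule* serves at least a fraction $1-\xi$ of the data of each scale. Every served particle must cross its core links in order during $[t+\tau,t+C\tau)$.

**Lemma 6.** Let $k=\lceil(4s+2)/\xi\rceil$. Suppose that a plan has $g$ scales, cores of at most $D$ links, and no $(C,\xi)$-late schedule of speed $s$. Then for $h\ge2(D+k^k+1)$, every randomized online algorithm of speed $s$ has ratio at least $\xi C/(10kg)$. This holds even if all source–destination paths are admissible.

*Proof.* Take $k$ disjoint copies of the plan. For each packet, independently draw a uniform secret $b\in[k]^k$. Add private fixed links $e_z$ for $z\in[k]^k$, with $d=\tau$ and $\delta=0$.

Copy $i$ of the packet is released at time $t-\tau-3\tau(k-i+1)$; we shift all times so that they are positive. It has one route for each $c\in[k]$, consisting of:

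1. a private first link with $d=0$ and delay $3\tau(k-i+1)$;
2. in lexicographic order, all $e_z$ with $z_j=b_j$ for $j<i$ and $z_i\ne c$;
3. the packet's core in copy $i$ of the plan.

Consecutive links are joined by private *connectors* with $d=\delta=0$. The network contains the routes for all values of the secrets, and it is acyclic. The release of copy $i$ reveals only $b_1,\dots,b_{i-1}$. Give the packets of scale $\tau$ equal weights summing to $1/\tau$.

The optimum chooses $c=b_i$ for copy $i$. The copies then use disjoint links $e_z$, cross them during $[t-\tau,t)$, and cross their cores during $[t,t+1)$. Each latency is at most $5k\tau$, so $\mathrm{OPT}\le5kg$.

Call data *early* if the algorithm sends it into its core before $t+\tau$. Early data of copy $i$ leaves the source within $2\tau$ of its release, before $b_i$ is revealed. Its expected amount on route $b_i$ is thus at most $1/k$. All other early data crosses $e_b$ during $[t-\tau,t+\tau)$, and this link carries at most $2s$ data in that time. Over the $k$ copies, the expected early fraction is at most $(2s+1)/k\le\xi/2$.

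Suppose that $\mathbb E[\mathrm{ALG}]<\xi C/2$. Then, for each scale, the expected fraction delivered at time $t+C\tau$ or later is below $\xi/2$. Discard this data and the early data, and average the schedule over the copies and all random choices. The result is a $(C,\xi)$-late schedule, a contradiction.

To allow all paths, replicate the network and the packets once for each binary vector $x$ indexed by the connectors. A connector now leads from replica $x$ to the replica with its own bit flipped. For a packet starting in replica $x$, add a new destination. For each of its routes $\rho$, attach this destination by a link with $d=\delta=0$ to the end of $\rho$ in replica $x\oplus\mathbf 1_\rho$, where $\mathbf 1_\rho$ marks the connectors of $\rho$.

By acyclicity, a path uses each connector at most once. A path to the new destination therefore uses exactly the connectors of an admissible route, and so it follows that route. The optimal schedule lifts to the replicas, and averaging over replicas turns any online algorithm into one for the original instance. ∎

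### B. Jamming a Reconfigurable Link

The next lemma constructs a plan together with a time-varying set of *priced* ports. There are almost twice as many packets per time unit as priced ports, yet almost every late packet must use a priced port.

**Lemma 7.** For every integer $Y\ge1$ there is an $L$ with the following property. For all $C\ge2$ and $\xi\in(0,1)$, there is a bipartite network, called a *jammer*, with a periodic plan of some period $\tau_0$. The cores are single links, and there are at most $L+1$ scales, all below $\tau_0$. For some numbers $Q$ and $\Pi$ with $Q\le\Pi\le3YQ$:

1. Exactly $\Pi$ ports are priced at every time.
2. There are $Q$ port-disjoint *through links*, each of which has a priced port at every time.
3. Each appointment has the same number $Z\ge2\Pi-2Q/Y$ of packets.
4. For all but a fraction $\xi$ of the packets, $[t,t+C\tau)$ lies within one period, and the packet's link has a priced port at every time in $[t+\tau,t+C\tau)$.

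*Proof.* We choose integers $m\ll M\ll L$ depending only on $Y$. Let $\Gamma=\lceil C/\xi\rceil$ and $\tau_i=\Gamma^{L+1-i}$. For $0\le i\le L$, a *block of depth $i$* is an aligned interval of length $\tau_i$. A *labelling* $\sigma$ assigns a sign $\pm1$ to every block of depth $1,\dots,L$, periodically with period $\tau_0$.

*Ports.* Each port has a starting height, a starting depth $i_0\in\{0,\dots,L-M\}$ and a labelling. Let $Q$ be the number of pairs $(i_0,\sigma)$. For each pair, create one transmitter of height $m$ and $Ym$ transmitters of height $1$. Create receivers in the same way, and link every transmitter to every receiver.

At time $t$, each port defines a walk that begins at its starting height at depth $i_0$. At depths $i_0+1,\dots,i_0+M$, the walk adds the sign of the block containing $t$. It stops on reaching $0$ or $2m$. The port is priced at time $t$ unless its walk reaches $0$.

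An unpriced port has *role* $(x,i)$ if the maximum of its walk is $x$, first attained at depth $i$. Since every labelling occurs, the numbers of priced ports and of ports in each role do not depend on $t$. This gives property 1.

Suppose that two running walks are at heights $x$ and $2m-x$ at some depth, and use opposite signs afterwards. They cannot both reach $0$: when the first does, the other has stopped or is at $2m$. As through links, we join the transmitter $(m,i_0,\sigma)$ to the receiver $(m,i_0,-\sigma)$. This gives property 2.

*Packets.* At each integer time $t$, every priced port gets a packet of scale $1$, on an additional link to a private unpriced partner.

Next, let $m<x<2m$ and $M\le i\le L-M$. Match transmitters of role $(x,i)$ with receivers of role $(2m-x,i)$ whose labellings are opposite on all blocks *not* containing $t$. Use as many pairs as possible, and do the same with the two sides exchanged. Each pair gets a packet of scale $\tau_{i+1}$. No port is used twice at time $t$.

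For all but a fraction $C/\Gamma\le\xi$ of the packets of scale $\tau$, the interval $[t,t+C\tau)$ lies in one block of length $\Gamma\tau$. If $\tau=1$, the port of such a packet stays priced. If $\tau=\tau_{i+1}$, every $t'\in[t+\tau,t+C\tau)$ is in the same depth-$i$ block as $t$, but in different blocks at all larger depths. At time $t'$ the two walks are thus at $x$ and $2m-x$ at depth $i$, and use opposite signs afterwards. This gives property 4.

*Counting.* Let $f_a(x)$ be the probability that a simple random walk from $a$ reaches $0$ within $M$ steps, with maximum $x$ up to that moment. Put $\nu(x)=f_m(x)+Ymf_1(x)$. For $M\le i\le L-M$, summing over starting depths shows that each side has $Q\nu(x)/(L-M+1)$ ports of role $(x,i)$.

A role depends only on the blocks containing $t$. These ports are therefore equally distributed over the sign patterns on the other blocks, and the number of matched pairs is
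$$2Q\,\frac{L-2M+1}{L-M+1}\sum_{x=m+1}^{2m-1}\min\{\nu(x),\nu(2m-x)\}. \tag{10}$$

Let $M\to\infty$. By the gambler's ruin formula, $\Pi/Q\to1+Y$, and $f_a(x)\to a/(x(x+1))$ for $a\le x<2m$. In this limit, for $m<x<2m$,
$$\nu(x)=\frac{(1+Y)m}{x(x+1)},\qquad \nu(2m-x)=\frac{Ym}{(2m-x)(2m-x+1)} .$$
The values $\nu(x)$ sum to $(1+Y)\big(\frac12-\frac1{m+1}\big)$. The ratio of the two denominators is at least $1+2(x-m)/m$, so the minimum in (10) equals $\nu(x)$ once $x-m\ge m/(2Y)$. Each smaller $x$ loses at most $m/(x(x+1))\le1/m$. The sum in (10) is thus at least
$$(1+Y)\Big(\frac12-\frac1{m+1}\Big)-\frac1{2Y}.$$
Choose $m$, then $M$, then $L$ sufficiently large. Then $Q\le\Pi\le3YQ$, and there are at least $\Pi-2Q/Y$ pairs. Adding the $\Pi$ packets of scale $1$ gives property 3. ∎

### C. The Threshold and the Exponent

**Theorem 2.** In the model of Section II, for every $s<2$ there is an $h$ such that no randomized online algorithm of speed $s$ has a bounded competitive ratio over all networks with routes of at most $h$ links.

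*Proof.* Choose $Y$ and $\xi$ with $(1-2\xi)(2-2/Y)>s$, and take one period of a jammer. By Lemma 7, a $(C,\xi)$-late schedule performs at least
$$(1-2\xi)Z\tau_0\ge(1-2\xi)(2-2/Y)\Pi\tau_0>s\Pi\tau_0$$
work at priced ports during this period, which exceeds their capacity. So Lemma 6 applies with $D=1$ and $g\le L+1$. Neither $h$ nor $g$ depends on $C$, and $C$ is arbitrary. ∎

**Theorem 3.** In the model of Section II, for every $\varepsilon\in(0,1/400]$ and all sufficiently large $h$, every randomized online algorithm of speed $2+\varepsilon$ has competitive ratio at least $h^{1/(200\sqrt\varepsilon)}$.

*Proof.* Put
$$Y=\lceil\varepsilon^{-1/2}\rceil,\quad \xi=\varepsilon/24,\quad A=\lfloor1/(20\sqrt\varepsilon)\rfloor,\quad K=\lfloor h^{1/4}\rfloor,\quad C=K^A,$$
and take the jammer of Lemma 7. Since $\Pi\le6Q/\sqrt\varepsilon$,
$$(2+\varepsilon)\Pi-(1-2\xi)Z\le\varepsilon\Pi+2Q/Y+4\xi\Pi\le9\sqrt\varepsilon\,Q. \tag{11}$$

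*The plan.* Arrange copies of the jammer in $R=K^2$ consecutive *rounds*. Each round has stages $\zeta=0,\dots,A-1$, and each stage has jammers numbered $0,\dots,K$. At time $t$, the *active* jammer of stage $\zeta$ is the one numbered
$$\lfloor t/(\tau_0K^\zeta)\rfloor \bmod (K+1).$$

Let $T=\tau_0K^{A+1}$. For each integer $t\in[0,T)$, the plan contains the packets with appointment $t$ of all active jammers. For each integer $t\in[0,T-C\tau_0)$, it also contains $Q$ *long* packets of scale $\tau_0$. The core of the $i$-th one consists of the $i$-th through link of every jammer that is inactive at time $t$, round by round. Packets with the same appointment use disjoint ports, and cores have at most $AK^3$ links.

*No late schedule exists.* Suppose that there is a $(C,\xi)$-late schedule of speed $2+\varepsilon$. We count the work performed during $[0,T)$ at currently priced ports of currently active jammers. It is at most $(2+\varepsilon)\Pi\cdot RAT$. The jammers' own packets contribute at least $(1-2\xi)Z\cdot RAT$. By (11), long packets contribute at most
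$$9\sqrt\varepsilon\,A\cdot QRT\le0.45\,QRT. \tag{12}$$

Consider a served particle of a long packet with appointment $t$. For each $\zeta$, cut the interval $[t+\tau_0K^\zeta,\,t+\tau_0K^{\zeta+1})$ at the multiples of $\tau_0K^\zeta$. This gives at most $A(K+1)$ subintervals in total. Its sending times are nondecreasing, so the particle crosses all but at most $A(K+1)$ rounds within a single subinterval each.

Take such a round, and let $\zeta$ be the index of its subinterval. The active jammer of stage $\zeta$ is constant on this subinterval. Its number has advanced by between $1$ and $K$ since time $t$, so it was inactive at time $t$. The particle therefore crosses one of its through links while it is active, and uses a priced port. For large $K$, long packets thus contribute at least
$$(1-\xi)(1-1/K)\,QT\,\big(R-A(K+1)\big)\ge QRT/2 ,$$
contradicting (12).

Lemma 6 now applies, because $2(AK^3+k^k+1)\le h$ for large $h$. It gives a ratio of at least $\xi K^A/(10k(L+2))$. The numbers $\xi$, $k$ and $L$ depend only on $\varepsilon$, so for large $h$ this is at least $h^{A/5}\ge h^{1/(200\sqrt\varepsilon)}$. ∎

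An algorithm of speed $2$ is also feasible at every speed $2+\varepsilon$. Theorem 3 therefore implies $\mathcal R(2,h)\ge h^{\omega(1)}$.

## VI. Related Work

The closest work is that of Kulkarni, Schmid and Schmidt [1], from which we take the objective and the division into a dispatcher and a stable scheduler. For one hop, their ratio $O(1/\varepsilon)$ is much better than that of Theorem 1. Dinitz and Moseley [5] also obtain a constant ratio at speed $2+\varepsilon$ for direct transmissions, and Jahanjou, Rajaraman and Stalfa [6] study response times on a single switch. Chuang et al. [7] showed that speedup essentially $2$ is necessary and sufficient for exact emulation of output queueing. A lower bound for exact emulation does not exclude a constant competitive ratio, which is what Theorem 2 excludes for multi-hop networks.

Jäger, Lindermayr and Zondervan [8] recently reached speed $2+\varepsilon$ for matching constraints without knowledge of job sizes. For jobs that occupy $\Delta$ prescribed resources simultaneously, they obtain a constant ratio at speed $O(\log\Delta)$, and they show that superconstant speed is needed for general packing constraints. Goel et al. [9] achieve optimal total flow time for transfers in fixed networks with logarithmically larger capacities. The speed in Theorem 1 does not grow with the network or the route length.

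Results on store-and-forward flow time at constant speed include those for lines, by Antoniadis et al. [10] and Boyar et al. [11], and those for trees, by Im and Moseley [12]. Andrews et al. [13] give polynomial delay bounds in general fixed networks under admissible adversarial traffic, without comparing to the optimal latency of the instance. Amir et al. [14] determine throughput–latency tradeoffs for multi-hop networks whose reconfiguration ignores the demand.

Several of our tools have earlier sources. The dispatcher adapts greedy assignment for $\ell_q$ objectives [15], [16]. Staggered starts and per-hop time frames come from packet routing [17], [13]. The hidden string in Lemma 6 is in the style of lower bounds for online routing [18]. To our knowledge, the asymmetric lanes with their debt accounting and the random-walk jammer are new.

## VII. Conclusion

For divisible traffic in multi-hop reconfigurable networks, speedup $2$ is the threshold for competitive ratios that depend only on the hop count. At speedup $2+\varepsilon$, the exponent of the hop count is $\tilde\Theta(1/\sqrt\varepsilon)$, with or without randomization.

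A factor of $\log^{3/2}(1/\varepsilon)$ remains between our exponents, and we have not decided whether the ratio is finite at speedup exactly $2$. Since our jammers are very large, it is also open what can be achieved below speedup $2$ when the ratio may depend on the number of ports.
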